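# A short proof of necessary optimality conditions for nonsmooth two-dimensional control systems of Roesser type

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of Studniarski's necessary optimality conditions for two-dimensional discrete systems with locally Lipschitzian data and closed convex control sets. The classical penalty argument is applied to averages of the data. This selects generalized gradients in a linear way, and the conditions then follow as in the smooth case. No multiplier rule, variational principle, or nonsmooth sum or chain rule is used. The maximum principle follows when the dynamics are affine and the running costs are convex in the control.

**Keywords:** Roesser's model, discrete optimal control, generalized gradients, averaged functions, penalty method.

## 1. Introduction

This paper gives a simpler proof of the main result of Studniarski (1998, Theorem 3.1), a system of necessary optimality conditions for nonlinear Roesser systems with locally Lipschitzian data and closed convex control sets. The hypotheses and the conclusion are unchanged.

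The original proof reduces the problem to a nonsmooth multiplier rule, quoted from Studniarski (1982) and Clarke (1983, Theorem 6.1.1), and then splits the Lagrangian by the sum rule for partial generalized gradients. Most of the work lies in the quoted rule. Clarke's proof of it uses Ekeland's variational principle, exact penalization by a distance function, and an estimate of the generalized gradient of a maximum function. The simple proof of Shvartsman (2012) for one-dimensional systems likewise presupposes a multiplier rule and a chain rule.

Ekeland's principle can be avoided by metric approximations or quadratic penalties; see Mordukhovich (2006), Mehlitz (2021) and, for multidimensional systems linear in the state, Zyskowski (1993). The auxiliary problems then remain nonsmooth, so subdifferential calculus is still needed. Moreover, the theorem is stated in terms of limits of gradients. Each of these routes therefore also needs a result connecting its subgradients with such limits, such as Theorem 2.5.1 of Clarke (1983), which rests on Rademacher's theorem and an integration.

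In the proof below, one integration (Lemma 2.1) is the only nonsmooth step. We penalize averages of the data, so the auxiliary problems are differentiable. Along their minimum points, the gradients of the averages of a function $g$ converge to a vector $Dg$ in the generalized gradient of $g$. Since $Dg$ is *linear* in $g$, the Lagrangian can be differentiated term by term. Beyond elementary calculus, convexity and compactness, we use only dominated convergence and Rademacher's theorem, which already underlies the statement.

The ingredients are not new. The penalty argument is that of McShane (1973); see Bertsekas and Ozdaglar (2002) for smooth problems with a set constraint, and Haeser and dos Santos (2024) for a recent account. Smoothing of Lipschitzian data was used to derive necessary conditions by Warga (1975) and, together with a localizing quadratic term, by Barbu (1984). Lemma 2.1 collects standard properties of averaged functions (compare Ermoliev, Norkin and Wets, 1995). Similar limit passages occur in the analysis of smoothing algorithms (Xu, Ye and Zhang, 2014), and the map $D$ is akin to the choice of one matrix from a generalized Jacobian (Clarke, 1983, Section 2.6). The contribution here is to combine these ideas into a direct proof that needs no nonsmooth calculus.

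## 2. Definitions and preliminaries

All spaces are Euclidean, with inner product $(\cdot\mid\cdot)$, norm $|\cdot|$ and closed unit ball $B$. The normal cone to a convex set $U$ at $\bar u\in U$ is

$$N(\bar u\mid U):=\{\xi \mid (\xi\mid u-\bar u)\le 0\ \text{ for all } u\in U\}.$$

A locally Lipschitzian function $g:\mathbb R^d\to\mathbb R$ is Lipschitzian on bounded sets and, by Rademacher's theorem, differentiable almost everywhere. Its *generalized gradient* is

$$\partial g(\bar z):=\operatorname{co}\{\lim_{\nu\to\infty}\nabla g(z_\nu)\mid z_\nu\to\bar z,\ g\text{ is differentiable at each }z_\nu\}. \tag{1}$$

The set of limits in (1) is nonempty and compact, hence so is its convex hull $\partial g(\bar z)$.

If $y$ is a block of coordinates of $z$, the *partial generalized gradient* $\partial_y g(\bar z)$ is defined by (1) with $\nabla_y g$ in place of $\nabla g$. This is the definition of Hiriart-Urruty (1979), used by Studniarski (1998). It shows at once that $\partial_y(-g)=-\partial_y g$, and that the $y$-block of any element of $\partial g(\bar z)$ belongs to $\partial_y g(\bar z)$.

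For $0<\varepsilon\le1$, define the *average*

$$g^\varepsilon(z):=\int_B g(z+\varepsilon t)\,dt,$$

where $dt$ is Lebesgue measure normalized so that $B$ has measure one. The map $g\mapsto g^\varepsilon$ is linear. Vector functions are averaged componentwise.

**LEMMA 2.1** *Let $g:\mathbb R^d\to\mathbb R$ be locally Lipschitzian.*

*(a) Each $g^\varepsilon$ is differentiable. On any bounded set $Y$ we have $|g^\varepsilon-g|\le c\varepsilon$ and $|\nabla g^\varepsilon|\le c$, with $c$ independent of $\varepsilon$.*

*(b) If $z_\varepsilon\to\bar z$ and $\nabla g^\varepsilon(z_\varepsilon)\to\xi$ along a sequence $\varepsilon\to0$, then $\xi\in\partial g(\bar z)$.*

*Proof.* (a) Let $c$ be a Lipschitz constant of $g$ on $Y+2B$. The first bound is immediate. Fix $z\in Y$. For almost every $t\in B$, the quotient

$$\frac{g(z+\varepsilon t+h)-g(z+\varepsilon t)-(\nabla g(z+\varepsilon t)\mid h)}{|h|},\qquad 0<|h|\le1,$$

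is bounded in modulus by $2c$ and tends to zero as $h\to0$. By dominated convergence, $g^\varepsilon$ is differentiable at $z$, with

$$\nabla g^\varepsilon(z)=\int_B\nabla g(z+\varepsilon t)\,dt. \tag{2}$$

This also gives the second bound.

(b) Let $\delta>0$. All gradients of $g$ at points sufficiently near $\bar z$ lie in $\partial g(\bar z)+\delta B$. Otherwise, being bounded, they would have a limit of the kind in (1) at distance at least $\delta$ from $\partial g(\bar z)$, which is absurd. The set $\partial g(\bar z)+\delta B$ is compact and convex. By (2), it therefore contains $\nabla g^\varepsilon(z_\varepsilon)$ for small $\varepsilon$, and so it contains $\xi$. Now let $\delta\to0$. ∎

## 3. Necessary optimality conditions in the general case

Fix positive integers $r,s$, and put

$$S:=\{0,\dots,r\}\times\{0,\dots,s\},\qquad K:=S\setminus\{(r,s)\}.$$

Each node $(i,j)\in S$ carries states $x^h_{i,j}\in\mathbb R^{n_1}$ and $x^v_{i,j}\in\mathbb R^{n_2}$. Each node of $K$ also carries a control $u_{i,j}\in\mathbb R^m$. Write

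$$z_{i,j}:=(x^h_{i,j},x^v_{i,j},u_{i,j})\ \text{ for }(i,j)\in K,\qquad z_{r,s}:=(x^h_{r,s},x^v_{r,s}),$$

and let $Z$ be the space of all arrays $z=(z_{i,j})_{(i,j)\in S}$. The problem is to minimize

$$J(z):=\sum_{(i,j)\in K}f_{i,j}(z_{i,j})+f(z_{r,s}) \tag{3}$$

subject to

$$x^h_{i+1,j}-\varphi^h_{i,j}(z_{i,j})=0,\qquad (i,j)\in S,\ i<r, \tag{4}$$

$$x^v_{i,j+1}-\varphi^v_{i,j}(z_{i,j})=0,\qquad (i,j)\in S,\ j<s, \tag{5}$$

$$\psi^h_j(x^h_{0,j})=0\ \ (0\le j\le s),\qquad \psi^v_i(x^v_{i,0})=0\ \ (0\le i\le r),\qquad \psi(z_{r,s})=0, \tag{6}$$

$$u_{i,j}\in U_{i,j},\qquad (i,j)\in K. \tag{7}$$

The functions $\varphi^h_{i,j},\varphi^v_{i,j},\psi^h_j,\psi^v_i,\psi$ take values in $\mathbb R^{n_1},\mathbb R^{n_2},\mathbb R^{k_1},\mathbb R^{k_2},\mathbb R^{k}$, respectively. For a vector $p$ and a vector function $\varphi$, we write $(p\mid\varphi)$ for the function $y\mapsto(p\mid\varphi(y))$.

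**THEOREM 3.1** (Studniarski, 1998) *Let all functions in (3)–(6) be locally Lipschitzian, let the sets $U_{i,j}$ be closed and convex, and let $\bar z$ be a local minimum point of problem (3)–(7). Then there are multipliers*

$$\begin{gathered}\lambda\ge0,\qquad p^h_{i,j}\in\mathbb R^{n_1}\ \ ((i,j)\in S,\ i\ge1),\qquad p^v_{i,j}\in\mathbb R^{n_2}\ \ ((i,j)\in S,\ j\ge1),\\ w^h_j\in\mathbb R^{k_1}\ \ (0\le j\le s),\qquad w^v_i\in\mathbb R^{k_2}\ \ (0\le i\le r),\qquad w\in\mathbb R^k,\end{gathered} \tag{8}$$

*not all zero, for which the Hamiltonians*

$$H_{i,j}:=(p^h_{i+1,j}\mid\varphi^h_{i,j})+(p^v_{i,j+1}\mid\varphi^v_{i,j})-\lambda f_{i,j},\qquad (i,j)\in K,$$

*with the first term omitted if $i=r$ and the second if $j=s$, satisfy*

$$\partial_{x^h_{0,j}}H_{0,j}(\bar z_{0,j})\cap\partial(w^h_j\mid\psi^h_j)(\bar x^h_{0,j})\ne\emptyset,\qquad 0\le j\le s, \tag{9}$$

$$\partial_{x^v_{i,0}}H_{i,0}(\bar z_{i,0})\cap\partial(w^v_i\mid\psi^v_i)(\bar x^v_{i,0})\ne\emptyset,\qquad 0\le i\le r, \tag{10}$$

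$$p^h_{i,j}\in\partial_{x^h_{i,j}}H_{i,j}(\bar z_{i,j}),\qquad (i,j)\in K,\ i\ge1, \tag{11}$$

$$p^v_{i,j}\in\partial_{x^v_{i,j}}H_{i,j}(\bar z_{i,j}),\qquad (i,j)\in K,\ j\ge1, \tag{12}$$

$$p^h_{r,s}\in-\partial_{x^h_{r,s}}\big(\lambda f+(w\mid\psi)\big)(\bar z_{r,s}), \tag{13}$$

$$p^v_{r,s}\in-\partial_{x^v_{r,s}}\big(\lambda f+(w\mid\psi)\big)(\bar z_{r,s}), \tag{14}$$

$$\partial_{u_{i,j}}H_{i,j}(\bar z_{i,j})\cap N(\bar u_{i,j}\mid U_{i,j})\ne\emptyset,\qquad (i,j)\in K. \tag{15}$$

The list (8) has one multiplier for the cost and one for each equation. Vectors $p^v_{i,0}$ would enter none of the conditions, so they are not counted in "not all zero".

*Proof.* Write (4)–(6) as one equation $G(z)=0$, with scalar components $G_l$. Let $A\subset Z$ be the closed convex set defined by (7). We regard all the data as functions on $Z$ and take averages there. Let $E$ be the linear space spanned by the coordinate functions on $Z$ and by the finitely many scalar components of the data in (3)–(6). It contains $J$ and every $G_l$.

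*Step 1: penalization.* Choose a closed ball $V$ centred at $\bar z$ such that $J(z)\ge J(\bar z)$ whenever $z\in A\cap V$ and $G(z)=0$. Let $z_\varepsilon$ minimize the differentiable function

$$P_\varepsilon(z):=J^\varepsilon(z)+\frac1{2\varepsilon}|G^\varepsilon(z)|^2+\frac12|z-\bar z|^2$$

on the compact set $A\cap V$. Let $(\lambda_\varepsilon,q_\varepsilon)$ be the unit vector in the direction of $(1,\,G^\varepsilon(z_\varepsilon)/\varepsilon)$.

By compactness and Lemma 2.1(a), there is a sequence $\varepsilon\to0$ along which

$$z_\varepsilon\to z^*\in A\cap V,\qquad (\lambda_\varepsilon,q_\varepsilon)\to(\lambda,q),$$

and along which the limit

$$Dg:=\lim\nabla g^\varepsilon(z_\varepsilon)$$

exists for each of the finitely many generators $g$ of $E$. This limit then exists for all $g\in E$, and $D:E\to Z$ is linear. The vector $(\lambda,q)$ has length one and $\lambda\ge0$. Its blocks, labelled according to the equations (4)–(6), are the multipliers (8).

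Since $G(\bar z)=0$, Lemma 2.1(a) gives $|G^\varepsilon(\bar z)|=O(\varepsilon)$. Hence

$$P_\varepsilon(z_\varepsilon)\le P_\varepsilon(\bar z)=J(\bar z)+O(\varepsilon). \tag{16}$$

The functions $J^\varepsilon$ and $G^\varepsilon$ converge to $J$ and $G$ uniformly on $V$. So (16) forces $|G^\varepsilon(z_\varepsilon)|^2=O(\varepsilon)$, and therefore $G(z^*)=0$. Dropping the middle term of $P_\varepsilon(z_\varepsilon)$ in (16), we obtain in the limit

$$J(z^*)+\tfrac12|z^*-\bar z|^2\le J(\bar z)\le J(z^*).$$

Thus $z^*=\bar z$, and Lemma 2.1(b) gives

$$Dg\in\partial g(\bar z)\qquad\text{for all }g\in E. \tag{17}$$

*Step 2: stationarity.* Put $L:=\lambda J+(q\mid G)\in E$. By the ordinary chain rule,

$$\lambda_\varepsilon\nabla P_\varepsilon(z_\varepsilon)=\lambda_\varepsilon\nabla J^\varepsilon(z_\varepsilon)+\sum_l q_{\varepsilon,l}\nabla G_l^\varepsilon(z_\varepsilon)+\lambda_\varepsilon(z_\varepsilon-\bar z)\ \longrightarrow\ DL.$$

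Let $a\in A$. For small $\varepsilon$ in our sequence, $z_\varepsilon$ is interior to $V$, so an initial part of the segment from $z_\varepsilon$ to $a$ lies in $A\cap V$. Hence $(\nabla P_\varepsilon(z_\varepsilon)\mid a-z_\varepsilon)\ge0$. Multiplying by $\lambda_\varepsilon$ and passing to the limit, we get

$$(DL\mid a-\bar z)\ge0\qquad\text{for all }a\in A. \tag{18}$$

Write $D_yg$ for the $y$-block of $Dg$. The set $A$ does not restrict the states, so varying one block of $a$ at a time gives

$$D_{x^h_{i,j}}L=0,\quad D_{x^v_{i,j}}L=0\ \text{ on }S,\qquad -D_{u_{i,j}}L\in N(\bar u_{i,j}\mid U_{i,j})\ \text{ on }K. \tag{19}$$

*Step 3: the conditions.* Set $H_{r,s}:=-\lambda f-(w\mid\psi)$. Collecting terms, with indices ranging over the grid, we have

$$\begin{aligned}L(z)={}&\sum_{i\ge1,\;j}(p^h_{i,j}\mid x^h_{i,j})+\sum_j(w^h_j\mid\psi^h_j(x^h_{0,j}))\\ &+\sum_{i,\;j\ge1}(p^v_{i,j}\mid x^v_{i,j})+\sum_i(w^v_i\mid\psi^v_i(x^v_{i,0}))-\sum_{(i,j)\in S}H_{i,j}(z_{i,j}).\end{aligned} \tag{20}$$

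Every summand belongs to $E$. Regarding a summand as a function on $Z$ does not affect its differentiability and only appends zero blocks to its gradients. So, by (17) and (1), for each summand $g$ and each state or control block $y$:

- if $y$ is not an argument of $g$, then $D_yg=0$;
- if it is, then $D_yg\in\partial_yg$, computed in the function's own variables at the corresponding part of $\bar z$. In particular, $D_y(p\mid y)=p$.

Apply the linear map $D$ to (20). Each state block occurs in exactly two summands and each control block in one, so (19) becomes

$$D_{x^h_{i,j}}H_{i,j}=\begin{cases}D_{x^h_{0,j}}(w^h_j\mid\psi^h_j),&i=0,\\ p^h_{i,j},&i\ge1,\end{cases}\qquad\quad D_{x^v_{i,j}}H_{i,j}=\begin{cases}D_{x^v_{i,0}}(w^v_i\mid\psi^v_i),&j=0,\\ p^v_{i,j},&j\ge1,\end{cases}$$

for $(i,j)\in S$, together with

$$D_{u_{i,j}}H_{i,j}\in N(\bar u_{i,j}\mid U_{i,j}),\qquad (i,j)\in K.$$

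The two upper cases exhibit points of the intersections (9) and (10). The two lower cases give (11) and (12) on $K$, and (13) and (14) at $(r,s)$. The last inclusion gives (15). ∎

**REMARK 3.1** Steps 1 and 2 do not use the grid. By (17) and (18), they prove $0\in\partial L(\bar z)+N(\bar z\mid A)$ for any finite-dimensional problem with locally Lipschitzian cost and equality constraints and a closed convex set $A$. The multiplier rule quoted in the original proof has thus been proved along the way. Clarke's rule is more general, since it allows Banach spaces and nonconvex sets, but Theorem 3.1 needs neither.

## 4. The maximum principle

The maximum principle of Studniarski (1998, Theorem 4.1) follows from (15) and the definition of the partial generalized gradient, again without a sum rule.

**THEOREM 4.1** *Under the hypotheses of Theorem 3.1, assume that, for all fixed values of the states, the functions $\varphi^h_{i,j}$ and $\varphi^v_{i,j}$ are affine in the control and the functions $f_{i,j}$ are convex in the control. Then the multipliers of Theorem 3.1 also satisfy*

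$$H_{i,j}(\bar x^h_{i,j},\bar x^v_{i,j},\bar u_{i,j})=\max_{u\in U_{i,j}}H_{i,j}(\bar x^h_{i,j},\bar x^v_{i,j},u),\qquad (i,j)\in K.$$

*Proof.* Fix $(i,j)\in K$, drop the indices, write $x=(x^h,x^v)$, and let $u\in U$. Since $\lambda\ge0$, each function $H(x,\cdot)$ is concave. At every point $(x,u')$ where $H$ is differentiable, we therefore have

$$H(x,u)-H(x,u')\le(\nabla_uH(x,u')\mid u-u').$$

Letting $(x,u')\to(\bar x,\bar u)$ and taking convex combinations of the limits gives

$$H(\bar x,u)-H(\bar x,\bar u)\le(\xi\mid u-\bar u)\qquad\text{for all }\xi\in\partial_uH(\bar x,\bar u).$$

By (15), one such $\xi$ lies in $N(\bar u\mid U)$. For this $\xi$ the right-hand side is nonpositive. ∎
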